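\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\operatorname{im}}
\def\endpf{\hfill$\Box$\medskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}

\title{{\bf Classifications of Linear Controlled Systems with
Multiplicative State Noise: a Sharp Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For completely controllable linear systems without noise,
topological equivalence is known to imply linear equivalence. We
determine how far this survives the addition of Stratonovich noise
that is linear in the state and independent of the control. If the
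drift is completely controllable with indices
$p_1\geq\cdots\geq p_r\geq1$, the implication holds for every such
noise if and only if $p_1<2p_r$. Otherwise it fails for a suitable,
arbitrarily weak noise. For controllable drifts and one Brownian
motion, we construct in each dimension $n\geq4$ a topological class
containing a $\lfloor (n-1)^2/8\rfloor$-parameter family of linear
classes, and we list all exceptions to the implication for $n\leq3$.
\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

We are concerned with the linear stochastic controlled system
\begin{equation}\label{s1}
dx=(Ax+Bu)\,dt+\sum_{k=1}^dC_kx\circ dW_k,\qquad t\geq0.
\end{equation}
The {\it state} $x$ takes values in $\R^n$, the {\it control} $u$ is
a continuous adapted process in $\R^m$, and $(W_1,\dots,W_d)$ is a
standard Brownian motion. The matrices $A$, $B$, $C_k$ are real and
constant, and $\circ$ indicates the Stratonovich integral. We write
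$(A,B,C)$ for (\ref{s1}), with $C=(C_1,\dots,C_d)$, and call $(A,B)$
its {\it drift}.

Without noise, controllability makes a linear system rigid: a
continuous change of state and control can turn it into another
linear system only if a linear change can do so. We ask whether this
remains true for (\ref{s1}). Let
\begin{equation}\label{s2}
dy=(A'y+B'v)\,dt+\sum_{k=1}^dC'_ky\circ dW_k
\end{equation}
be a second system with the same $n$, $m$ and Brownian motion. We use
the definition of Li \cite{Li}, applied to stochastic trajectories.

\begin{definition}\label{d11}
1) A continuous map $F(x,u)=(H(x,u),G(x,u))$ of $\R^n\times\R^m$ into
itself brings (\ref{s1}) to (\ref{s2}) if, for every initial state
$x^0\in\R^n$ and every control $u$, the pair
$(y(t),v(t))=F(x(t),u(t))$ satisfies (\ref{s2}).

\noindent 2) The two systems are topologically equivalent if some
homeomorphism $F$ of $\R^n\times\R^m$ brings (\ref{s1}) to (\ref{s2})
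while $F^{-1}$ brings (\ref{s2}) to (\ref{s1}).

\noindent 3) They are differentially (resp.\ linearly) equivalent if
this $F$ can be chosen to be a $C^1$ diffeomorphism (resp.\ a linear
isomorphism).
\end{definition}

\begin{remark}
The map $F$ depends neither on time nor on the sample path. We use
the Stratonovich integral because its drift obeys the ordinary chain
rule. The It\^o form is discussed in Remark \ref{rito}. Noise that
depends on the control is not considered.
\end{remark}

For $C=0$, the linear classification of completely controllable
systems is due to Brunovsk\'y \cite{Br}. Willems \cite{Wi} and Li
\cite{Li} showed that their topological classification is the same;
see also \cite{LZ1}. Later work found similar rigidity elsewhere.
Baratchart and Pomet \cite{BP} proved that a smooth system which is
locally topologically equivalent to a controllable linear one is
smoothly linearizable at generic points. Li and Zhang \cite{LZ2}
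proved that topological and linear equivalence agree for completely
observable linear systems without control. For stochastic controlled
systems, smooth feedback transformations were studied in \cite{Sl}.
Conjugacies of linear flows on vector bundles, with applications to
bilinear systems, were studied in \cite{ACK}; there the homeomorphism
may depend on the driving signal. We know of no earlier result on the
topological classification of (\ref{s1}) in the sense of Definition
\ref{d11}.

Our starting point is a system of equations for $F$. For a matrix
$M$, a vector $b$ and a distribution $f$ on $\R^n$, put
$X_Mf=Df(x)Mx$ and $\partial_bf=Df(x)b$.

\begin{proposition}\label{p11}
A continuous map $F=(H,G)$ brings (\ref{s1}) to (\ref{s2}) if and only
if $H$ does not depend on $u$ and, in the sense of distributions on
$\R^n$,
\begin{align}
(X_A+\partial_{Bu})H&=A'H+B'G(\cdot,u),&&u\in\R^m,\label{E1}\\
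X_{C_k}H&=C_k'H,&&1\leq k\leq d.\label{E2}
\end{align}
\end{proposition}

The proof is in Appendix A. If $F$ is a topological equivalence, the
proposition applies to $F^{-1}$ too. Hence $H$ is a homeomorphism of
$\R^n$ and each $G(x,\cdot)$ is a bijection of $\R^m$.

\begin{remark}\label{rdet}
The noise-free case of Proposition \ref{p11} gives these equations a
deterministic meaning. Equation (\ref{E1}) says that $F$ brings
$(A,B)$ to $(A',B')$, and (\ref{E2}) says that
$H(e^{tC_k}x)=e^{tC_k'}H(x)$ for all $t\in\R$. Together they say that
one and the same $F$ brings $(A,B)$ to $(A',B')$ and each $(A+C_k,B)$
to $(A'+C_k',B')$. Our results therefore also concern the simultaneous
equivalence of several systems of the kind treated in \cite{Li}.
\end{remark}

Suppose that the drift is completely controllable. It then consists of
chains of integrators, whose lengths $p_1\geq\cdots\geq p_r\geq 1$ are
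its {\it indices}. We prove the following.

First, topological equivalence to (\ref{s1}) implies linear
equivalence for every $C$ if and only if
$$p_1<2p_r$$
(Theorem \ref{t41}). More precisely, up to linear equivalence a
homeomorphism can alter only those noise terms which feed a chain of
length $p$ into a chain of length $q\leq p/2$. For each such pair of
lengths there is a noise for which it does so (Theorem \ref{t42}). The
exceptional noises are not generic, but they can be arbitrarily weak,
and the systems we construct are null controllable.

Second, the failure can be very large. For $d=1$ and each $n\geq4$,
some topological class contains a $\lfloor(n-1)^2/8\rfloor$-parameter
family of linear classes, and the order $n^2$ cannot be exceeded
(Theorem \ref{t51}). For $d=1$ and $n\leq3$ we find all the exceptions
(Theorem \ref{t52}).

The obstacle in the positive direction is that $H$ need not be
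differentiable. We show that, when $p_1<2p_r$, its distributional
derivative still has a value at the origin in the sense of
\L ojasiewicz \cite{Lo}, and that this value gives a linear
equivalence. The examples start from the classical logarithmic
substitution that removes a Jordan block of a hyperbolic linear flow
(compare \cite{Ku} and \cite[Example 1.1]{LZ2}). What we need is a
version of it that can be differentiated $q$ times along every
controlled trajectory. A chain of length $2q$ has just enough room for
this.

Section \ref{sp} collects the tools. Section \ref{sl} treats linear
and differential equivalence. The threshold is established in Section
\ref{st}, and the size of the topological classes is studied in
Section \ref{ss}. Both sections rely on Proposition \ref{p41}, whose
proof occupies Section \ref{spf}.

\section{Some preliminaries}\label{sp}

\subsection{Systems without noise}

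Put $V_0=\{0\}$ and $V_s=\im(B,AB,\dots,A^{s-1}B)$. If $(A,B)$ is
completely controllable and $r=\operatorname{rank}B$, its indices are
determined by $\#\{i:p_i\geq s\}=\dim V_s-\dim V_{s-1}$. The
{\it canonical form} with these indices is
\begin{equation}\label{can}
\dot x_{i,a}=x_{i,a+1},\qquad 1\leq i\leq r,\quad 0\leq a<p_i,
\qquad\text{where } x_{i,p_i}:=u_i .
\end{equation}
The controls $u_{r+1},\dots,u_m$ do not appear. Let $e_{i,a}$ be the
basis vector belonging to the state variable $x_{i,a}$. For
(\ref{can}) we have $Ae_{i,0}=0$ and $Ae_{i,a}=e_{i,a-1}$ for
$a\geq1$, and $V_s$ is spanned by the $e_{i,a}$ with $p_i-a\leq s$.

\begin{theorem}\label{t21}
{\rm(\cite{Br}; \cite{Wi} and \cite[Theorem 5.1]{Li})} A completely
controllable pair $(A,B)$ is linearly equivalent to (\ref{can}). Any
pair topologically equivalent to it is completely controllable and has
the same indices.
\end{theorem}

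For $(A,B)$ in canonical form, fix a matrix $\pi$ with kernel $V_1$
and put
$$
\mathcal E=\{P\in\R^{n\times n}:\ \pi PB=0,\ \pi(AP-PA)=0\}.
$$
Since $V_{s+1}=V_1+AV_s$, every $P\in\mathcal E$ maps each $V_s$ into
itself. It also preserves
$E=\{x:Ax\in V_1\}=\operatorname{span}\{e_{1,0},\dots,e_{r,0}\}$.

\subsection{The value of a distribution at the origin}

We shall often use the commutation rule
\begin{equation}\label{comm}
\partial_bX_M-X_M\partial_b=\partial_{Mb}.
\end{equation}
For a distribution $S$ on $\R^n$ and $\lambda>0$, write
$S_\lambda(x)=S(\lambda x)$.

\begin{definition}
{\rm(\cite{Lo})} We write $S\in\mathcal P$ if $S_\lambda$ converges to
a constant, in the sense of distributions, as $\lambda\to0^+$. This
constant is denoted by $S[0]$.
\end{definition}

The vector space $\mathcal P$ contains every continuous function $S$,
with $S[0]=S(0)$.

\begin{lemma}\label{l21}
1) If $S\in\mathcal P$, then $X_MS\in\mathcal P$ and $(X_MS)[0]=0$ for
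every matrix $M$.

\noindent 2) Let $(A,B)$ be completely controllable, and let $S$ be a
distribution with $\partial_bS=0$ for all $b\in V_1$. If
$X_AS\in\mathcal P$, then $(X_AS)[0]=0$.
\end{lemma}

{\it Proof.} We have $(X_MS)_\lambda=X_MS_\lambda$. The operator $X_M$
is continuous on distributions and annihilates constants, which gives
1).

In 2), $X_AS_\lambda$ tends to a constant. If $\partial_bS_\lambda\to0$
for some $b$, then by (\ref{comm})
$$\partial_{Ab}S_\lambda=\partial_bX_AS_\lambda-X_A\partial_bS_\lambda\to0.$$
Such vectors $b$ thus form an $A$-invariant subspace containing $V_1$,
which must be $\R^n$. Hence $DS_\lambda\to0$, and so
$X_AS_\lambda\to0$. \endpf

\subsection{Transformations singular along a subspace}

\begin{lemma}\label{l22}
Let $Y\subset\R^n$ be a subspace of codimension at least $2$, and let
$F=(H(x),G(x,u))$ be a homeomorphism of $\R^n\times\R^m$. Suppose that
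$H$ is a $C^1$ diffeomorphism of $\R^n\setminus Y$ onto itself and that
(\ref{E1}), (\ref{E2}) hold off $Y$. Then $F$ is a topological
equivalence from (\ref{s1}) to (\ref{s2}).
\end{lemma}

{\it Proof.} Take smooth cutoffs $0\leq\chi_\epsilon\leq1$ that vanish
within distance $\epsilon$ of $Y$, equal $1$ beyond distance
$2\epsilon$, and have gradient $O(1/\epsilon)$. Test the equations
against $\chi_\epsilon\varphi$, where $\varphi\in C_c^\infty(\R^n)$,
and integrate by parts. The terms containing $D\chi_\epsilon$ are
$O(\epsilon^{-1}\epsilon^2)$. Letting $\epsilon\to0$, we obtain the
equations on all of $\R^n$, so Proposition \ref{p11} applies. By the
chain rule, $F^{-1}$ satisfies the same hypotheses with the systems
interchanged. \endpf

\section{Linear and differential classifications}\label{sl}

These two classifications coincide, as they do in \cite{Li}. No
controllability is needed here.

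\begin{theorem}\label{t31}
Systems (\ref{s1}) and (\ref{s2}) are differentially equivalent if and
only if they are linearly equivalent. This happens exactly when there
is a nonsingular matrix $P$ with
\begin{equation}\label{lin}
P(\im B)=\im B',\qquad \im(PA-A'P)\subset\im B',\qquad
PC_k=C_k'P\quad(1\leq k\leq d).
\end{equation}
\end{theorem}

{\it Proof.} By Proposition \ref{p11}, the linear equivalences are the
maps $(Px,Kx+Qu)$ with $P$, $Q$ nonsingular and
$$PA=A'P+B'K,\qquad PB=B'Q,\qquad PC_k=C_k'P.$$
Two $n\times m$ matrices with the same image differ by a nonsingular
right factor. Hence such a map exists, for a given nonsingular $P$,
exactly when (\ref{lin}) holds.

Let $F$ be a differential equivalence. Evaluating (\ref{E1}) and
(\ref{E2}) at $(x,u)=(0,0)$ gives $A'H(0)+B'G(0,0)=0$ and $C'_kH(0)=0$.
Therefore the maps $\lambda^{-1}(F(\lambda x,\lambda u)-F(0,0))$ also
satisfy (\ref{E1}) and (\ref{E2}). So does their locally uniform limit
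as $\lambda\to0^+$, which is the linear isomorphism $DF(0,0)$. \endpf

\section{Topological classification}\label{st}

Here is our main theorem.

\begin{theorem}\label{t41}
Let $(A,B)$ be completely controllable with indices
$p_1\geq\cdots\geq p_r\geq1$, and let $d\geq1$.
\begin{enumerate}
\item[1)] If $p_1<2p_r$, then for every $C$, each system (\ref{s2})
topologically equivalent to $(A,B,C)$ is linearly equivalent to it.
\item[2)] If $p_1\geq2p_r$, there are $C$ and $C'$, with $C_k=C_k'=0$
for $k\geq2$, such that for every $\varepsilon\neq0$ the systems
$(A,B,\varepsilon C)$ and $(A,B,\varepsilon C')$ are topologically
equivalent but not linearly equivalent.
\end{enumerate}
\end{theorem}

We can also say what is lost in the second case. In the coordinates
(\ref{can}), the {\it block from chain $i$ to chain $j$} of an
$n\times n$ matrix consists of the entries whose columns belong to
chain $i$ and whose rows belong to chain $j$. Let $\mathcal N$ be the
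space of matrices in which this block vanishes whenever $p_i<2p_j$.
Its elements are strictly lower triangular, and $\mathcal N=\{0\}$
exactly when $p_1<2p_r$.

\begin{theorem}\label{t42}
Let $(A,B)$ be the canonical form (\ref{can}).
\begin{enumerate}
\item[1)] For every $C$, each system topologically equivalent to
$(A,B,C)$ is linearly equivalent to a system $(A,B,C')$ in which, for
all $k$, $C_k'-C_k\in\mathcal N$ and $C_k'$ has the characteristic
polynomial of $C_k$.
\item[2)] Let $p$ and $q$ be indices with $p\geq2q$. Then 1) becomes
false if the blocks of $C_k'-C_k$ from chains of length $p$ to chains
of length $q$ are also required to vanish.
\end{enumerate}
\end{theorem}

Both theorems come from the next two propositions. The first is proved
in Section \ref{spf}.

\begin{proposition}\label{p41}
Let $(A,B)$ be in canonical form, and let $F=(H,G)$ be a topological
equivalence from $(A,B,C)$ to (\ref{s2}). After a linear equivalence is
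applied to (\ref{s2}) and composed with $F$, we have $(A',B')=(A,B)$,
and there is a subspace $\mathcal M\subset\mathcal N$ such that
\begin{enumerate}
\item[1)] $C_k'-C_k\in\mathcal M$ for all $k$;
\item[2)] $ZB=0$ and $C_k'Z-ZC_k\in\mathcal M$ for all
$Z\in\mathcal M$ and all $k$;
\item[3)] each entry of $DH$ that is a continuous function equals, at
$x=0$, the corresponding entry of the identity matrix.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{p42}
Let $(A,B)$ be in canonical form, $d=1$, $q=p_j$ and $p_i\geq2q$.
Define $\Delta$ and $N$ by
$$
\Delta e_{l,a}=(q+1-a)e_{l,a}\quad\text{for all } l,a,\qquad
Nx=\sum_{a=0}^{q-1}x_{i,a}e_{j,a}.
$$
\begin{enumerate}
\item[1)] The systems $(A,B,\Delta)$ and $(A,B,\Delta+N)$ are
topologically equivalent.
\item[2)] For every nonsingular $P\in\mathcal E$, the matrix
$P^{-1}(\Delta+N)P-\Delta$ has a nonzero block from a chain of length
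$p_i$ to a chain of length $q$.
\end{enumerate}
\end{proposition}

{\it Proof.} {\it Step 1.} Write $\xi_a=x_{i,a}$ for $0\leq a\leq p_i$,
so that $\xi_{p_i}=u_i$, and give $\xi_a$ the weight $q+1-a$.
Homogeneity will refer to the dilations
$\xi_a\mapsto\lambda^{q+1-a}\xi_a$, $\lambda>0$. The variables of
positive weight are $\zeta=(\xi_0,\dots,\xi_q)$. They are state
variables, because $q<p_i$. With $\kappa=2\,(q+1)!$, put
$$
\rho(\zeta)=\Big(\sum_{a=0}^q\xi_a^{\kappa/(q+1-a)}\Big)^{1/\kappa},
\qquad
T=\sum_{a=0}^{p_i-1}\xi_{a+1}\frac{\partial}{\partial\xi_a}.
$$
The function $\rho$ is positive and smooth for $\zeta\neq0$, and is
homogeneous of degree $1$. The operator $T$ lowers degrees by $1$. For
$\zeta\neq0$ and $0\leq a\leq q$, define
\begin{equation}\label{ga}
g_a=T^a(\xi_0\log\rho)=\xi_a\log\rho+R_a,\qquad
R_a=\sum_{l=1}^a\binom al\xi_{a-l}\,T^l\log\rho .
\end{equation}
Then $g_a$ depends only on $\xi_0,\dots,\xi_{q+a}$. Since $p_i\geq2q$,
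the functions $g_0,\dots,g_{q-1}$ depend on the state alone, while
$g_q$ may also depend on $u_i$.

The function $R_a$ is homogeneous of degree $q+1-a\geq1$. It is a
polynomial in $\xi_{q+1},\dots,\xi_{q+a}$ whose coefficients are smooth
functions of $\zeta\neq0$. These polynomial variables have weights at
most $0$, so each coefficient is homogeneous of degree at least $1$ and
tends to $0$ as $\zeta\to0$. Also
$|\xi_a\log\rho|\leq\rho^{q+1-a}|\log\rho|$. Hence each $g_a$ extends
continuously, by $0$, to $\zeta=0$.

\medskip

{\it Step 2.} Define $F$ by
$$
y_{j,a}=x_{j,a}+g_a\quad(0\leq a<q),\qquad v_j=u_j+g_q,
$$
leaving the other variables unchanged. As $i\neq j$, this is a
homeomorphism, and its inverse subtracts the same functions. Its state
part is a diffeomorphism off $Y=\{\zeta=0\}$, a subspace of codimension
$q+1\geq2$.

Off $Y$, the identities $Tg_a=g_{a+1}$ give (\ref{E1}). By (\ref{ga})
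and Euler's identity, $X_\Delta g_a=(q+1-a)g_a+\xi_a$ for $a<q$. Thus
$$X_\Delta H_{j,a}=(q+1-a)H_{j,a}+H_{i,a},$$
and so $X_\Delta H=(\Delta+N)H$ off $Y$. Lemma \ref{l22} now yields 1).

\medskip

{\it Step 3.} The matrix $P$ maps $E$ and each $V_s$ onto themselves,
and $\Delta$ is scalar on $E$. So the matrix in 2) sends $x\in E$ to
$(Px)_{i,0}\,P^{-1}e_{j,0}$. Note that $E\cap V_s$ is spanned by the
$e_{l,0}$ with $p_l\leq s$.

The vector $P^{-1}e_{j,0}$ lies in $E\cap V_q$ but not in $V_{q-1}$.
It therefore has a nonzero component in a chain of length $q$. The
functional $x\mapsto(Px)_{i,0}$ vanishes on $V_{p_i-1}$ but not on
$E\cap V_{p_i}$. It is therefore nonzero at some $e_{l,0}$ with
$p_l=p_i$. This proves 2). \endpf

{\it Proof of Theorem \ref{t42}.} Apply Proposition \ref{p41}. For 1),
it remains to compare the characteristic polynomials. Put $U_0=\R^n$
and
$$U_{s+1}=\operatorname{span}\{Zx:\ Z\in\mathcal M,\ x\in U_s\}.$$
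These spaces decrease to $\{0\}$, and $(C_k'-C_k)U_s\subset U_{s+1}$.
Suppose that $C_kU_s\subset U_s$. For $Z\in\mathcal M$ and $x\in U_s$,
$$C_k'Zx=ZC_kx+(C_k'Z-ZC_k)x\in U_{s+1}.$$
So $U_{s+1}$ is invariant under $C_k'$, and hence under $C_k$. By
induction both matrices preserve every $U_s$. They induce the same map
on each $U_s/U_{s+1}$, which proves 1).

Assertion 2) follows from Proposition \ref{p42} and Theorem \ref{t31},
with the remaining noise matrices set to zero. \endpf

{\it Proof of Theorem \ref{t41}.} By Theorems \ref{t21} and \ref{t31}
we may take $(A,B)$ in canonical form. If $p_1<2p_r$, then
$\mathcal N=\{0\}$ and Theorem \ref{t42} gives 1). If $p_1\geq2p_r$,
use Proposition \ref{p42} with $i=1$ and $j=r$. Multiplying both noises
by $\varepsilon\neq0$ affects neither (\ref{E2}) nor (\ref{lin}), and
2) follows. \endpf

\begin{example}
The smallest case has indices $(2,1)$. The systems
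$$
\left\{\begin{array}{l}
dx_1=x_2\,dt+2x_1\circ dW,\\
dx_2=u_1\,dt+x_2\circ dW,\\
dx_3=u_2\,dt+2x_3\circ dW,
\end{array}\right.
\qquad
\left\{\begin{array}{l}
dy_1=y_2\,dt+2y_1\circ dW,\\
dy_2=v_1\,dt+y_2\circ dW,\\
dy_3=v_2\,dt+(2y_3+y_1)\circ dW
\end{array}\right.
$$
are not linearly equivalent, since only the first noise matrix is
diagonalizable. With $g=\frac14x_1\log(x_1^2+x_2^4)$, a topological
equivalence between them is
$$
y=(x_1,\,x_2,\,x_3+g),\qquad
v=\Big(u_1,\ u_2+x_2\frac{\partial g}{\partial x_1}
+u_1\frac{\partial g}{\partial x_2}\Big),
$$
where the added terms are taken to be $0$ when $x_1=x_2=0$.
\end{example}

\begin{remark}
The condition $p_1<2p_r$ always holds for a single input. For $m\leq n$,
a generic pair $(A,B)$ has $p_1=\lceil n/m\rceil$ and
$p_r=\lfloor n/m\rfloor$, so it violates the condition exactly when
$m<n<2m$. The exceptional noises, however, are special. The space $U_1$
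above is invariant under all $C_k$ and lies in the span of the chains
of length at most $p_1/2$. If that span contains no nonzero common
invariant subspace, as is the case for generic $C$, then
$\mathcal M=\{0\}$ and topological equivalence implies linear
equivalence.
\end{remark}

\begin{remark}\label{rnull}
In all examples of this paper the noise matrix $C$ preserves every
$V_s$. Such systems are null controllable in any time $t_0>0$, by a
time-dependent scaling as in \cite{SWHK}. Indeed, let
$\Gamma e_{i,a}=(p_i-a)e_{i,a}$, choose $K$ with $A+BK$ Hurwitz, and
put $\theta=\kappa/(t_0-t)$, $z=\theta^\Gamma x$ and $u=Kz$. Then
$$
dz=\theta(A+BK+\kappa^{-1}\Gamma)z\,dt
+\theta^\Gamma C\theta^{-\Gamma}z\circ dW,
$$
and $\theta^\Gamma C\theta^{-\Gamma}$ is bounded for $\theta\geq1$. If
$\kappa$ is large, a quadratic Lyapunov function $L$ of $A+BK$
satisfies $\frac{d}{dt}\mathbb{E}L(z)\leq-c\,\theta\,\mathbb{E}L(z)$
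with $c>0$. So $u$ is square integrable on $[0,t_0)$ and $x(t_0)=0$
almost surely.
\end{remark}

\begin{remark}\label{rito}
If (\ref{s1}) is read in the It\^o sense, the theorems apply with
$A-\frac12\sum_kC_k^2$ in place of $A$. For fixed $B$, complete
controllability with $p_1<2p_r$ is an open condition on $A$, because
$p_1\leq s$ means $\dim V_s=n$ and $p_r\geq s$ means $\dim V_s=rs$.
Thus Theorem \ref{t41}, 1) holds for the It\^o drift when $C$ is small.
In our examples $C^2$ preserves every $V_s$, so the It\^o and
Stratonovich drifts have the same indices. They are therefore
counterexamples in either convention.
\end{remark}

\section{The size of a topological class}\label{ss}

Throughout this section $d=1$. By Theorem \ref{t42}, if the drift is
completely controllable, all linear classes in a topological class have
representatives in one affine family of dimension
$\dim\mathcal N<n^2/2$. This order of growth is attained.

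\begin{theorem}\label{t51}
For every $n\geq4$ there are $m$, a completely controllable pair
$(A,B)$ and an affine space of noise matrices, of dimension
$\lfloor(n-1)^2/8\rfloor$, such that the corresponding systems
$(A,B,C)$ are all topologically equivalent and no two of them are
linearly equivalent.
\end{theorem}

{\it Proof.} Let $b\geq1$ be an integer nearest to $(n-1)/4$, and put
$p=n-b$ and $m=b+1$. Take the canonical form with one chain of length
$p$ and $b$ chains of length $1$. Write the state as $(\xi,\eta,z)$,
where $\xi=(x_{1,0},\dots,x_{1,p-2})$, $\eta=x_{1,p-1}$ and $z\in\R^b$.
Write the control as $(u_1,\bar u)$. For $K\in\R^{b\times(p-1)}$ put
$$C^K(\xi,\eta,z)=(2\xi,\ \eta,\ 2z+K\xi).$$

{\it Step 1.} Let $\rho=(|\xi|^2+\eta^4)^{1/4}$ and $g=\xi\log\rho$.
Since $|\xi|\leq\rho^2$ and $|\eta|\leq\rho$, we have, as $\rho\to0$,
$$
\partial g/\partial\eta=O(\rho),\qquad D_\xi g=O(|\log\rho|),\qquad
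X_Ag=O(\rho|\log\rho|).
$$
Hence
$$
H=(\xi,\eta,z+Kg),\qquad
G=\big(u_1,\ \bar u+K(X_Ag+u_1\,\partial g/\partial\eta)\big)
$$
defines a homeomorphism, the added terms being $0$ on $Y=\{\rho=0\}$.
Off $Y$, (\ref{E1}) holds by construction, and $X_{C^0}g=2g+\xi$ gives
$X_{C^0}H=C^KH$. By Lemma \ref{l22}, every $(A,B,C^K)$ is topologically
equivalent to $(A,B,C^0)$.

\medskip

{\it Step 2.} Suppose that $P\in\mathcal E$ is nonsingular and
$PC^K=C^{K'}P$. Since $P$ preserves $V_{p-1}=\{x_{1,0}=0\}$, we have
$(Px)_{1,0}=\mu x_{1,0}$ with $\mu\neq0$. The relation $\pi(AP-PA)=0$
gives $(Px)_{1,a+1}=(PAx)_{1,a}$ for $a\leq p-2$, and so
$(Px)_{1,a}=\mu x_{1,a}$ for all $a$. Now $P$ maps
$$\ker(C^K-2I)=\ker K\times\{0\}\times\R^b$$
onto $\ker(C^{K'}-2I)$. It follows that $\ker K=\ker K'$.

Distinct matrices of the form $K=(I_b\ \ K_0)$ have distinct kernels.
They form an affine space of dimension
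$$
b(n-1-2b)=\frac{(n-1)^2}{8}-2\Big(b-\frac{n-1}4\Big)^2 .
$$
The last term is at most $1/2$, so this integer is
$\lfloor(n-1)^2/8\rfloor$. \endpf

In lower dimensions the exceptions can be listed.

\begin{theorem}\label{t52}
Let $n\leq3$ and $d=1$, and let $(A,B)$ be completely controllable.
Systems (\ref{s1}) and (\ref{s2}) are topologically but not linearly
equivalent if and only if they are linearly equivalent, in some order,
to the two systems with drift $\dot x_1=x_2$, $\dot x_2=u_1$,
$\dot x_3=u_2$ and noise matrices
\begin{equation}\label{pair}
\begin{bmatrix}a&0&0\\ \alpha&c&0\\ 0&0&a\end{bmatrix},\qquad
\begin{bmatrix}a&0&0\\ \alpha&c&0\\ 1&0&a\end{bmatrix},
\end{equation}
where $\alpha\in\R$, $a\neq0$ and $0<c/a<1$.
\end{theorem}

{\it Proof.} We write $e_1,e_2,e_3$ for the standard basis and
$\partial_l=\partial_{e_l}$. Consider a noise matrix
\begin{equation}\label{tri}
C=\begin{bmatrix}a&0&0\\ \alpha&c&0\\ \beta&\gamma&\delta\end{bmatrix}.
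\end{equation}
By Theorem \ref{t31}, replacing $x_3$ by $\mu x_3+\sigma x_1+\tau x_2$,
with $\mu\neq0$, gives a linearly equivalent system with the same
drift. The only change in (\ref{tri}) is
\begin{equation}\label{move}
(\beta,\gamma)\ \longmapsto\
\mu(\beta,\gamma)+\sigma(a-\delta,0)+\tau(\alpha,c-\delta).
\end{equation}
When $a\neq0$, we may also divide both noise matrices by $a$ and so
assume $a=1$.

\medskip

{\it Sufficiency.} Only the first matrix in (\ref{pair}) is
diagonalizable, so the systems are not linearly equivalent. By the
reductions above we may take $a=1$ and $0<c<1$. Put
$$
\kappa=\frac{\alpha}{1-c},\qquad \eta=x_2-\kappa x_1,\qquad
\rho=(x_1^2+|\eta|^{2/c})^{1/2},\qquad g=x_1\log\rho .
$$
For the first matrix $C$ we have $X_C\eta=c\eta$, hence $X_C\rho=\rho$
and $X_Cg=g+x_1$. As $\rho\to0$, we have $\partial_2g=O(\rho^{1-c})$
and $x_2\partial_1g=O(\rho^c|\log\rho|)$. Lemma \ref{l22} therefore
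applies to the map that adds $g$ to $x_3$ and
$x_2\partial_1g+u_1\partial_2g$ to $u_2$.

\medskip

{\it Necessity.} {\it Step 1.} By Theorem \ref{t41} the indices are
$(2,1)$. Put $(A,B)$ in canonical form and apply Proposition
\ref{p41}. The matrices of $\mathcal N$ that annihilate $B$ are the
multiples of $Z=e_3e_1^\top$. So $C'=C+\nu Z$ with $\nu\neq0$, and
$\mathcal M=\R Z$. The condition $C'Z-ZC=CZ-ZC\in\R Z$ says that $C$
has the form (\ref{tri}). Moreover $\delta=a$, since otherwise
(\ref{move}) would turn $C$ into $C'$.

By (\ref{E1}), the distributions $x_2\partial_1H$, $\partial_2H$ and
$\partial_3H$ are continuous, so $H$ is $C^1$ where $x_2\neq0$. The
same equation shows that $H_1$ depends only on $x_1$ and that
$H_2=x_2H_1'(x_1)$. Looking at $x_2=1$, we see that $H_1$ is $C^2$.
Thus $H_1$ and $H_2$ are $C^1$ everywhere. By Proposition \ref{p41}, 3),
their gradients at $0$ are $e_1$ and $e_2$.

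\medskip

{\it Step 2.} Suppose that $a=0$. Since $H$ conjugates the flows of $C$
and $C'$, it maps $\ker C$ homeomorphically onto $\ker C'$. The two
kernels thus have the same dimension. The map $C'H$ involves only $H_1$
and $H_2$, has derivative $C'$ at $0$, and vanishes on $\ker C$. Hence
$\ker C=\ker C'$, so $C$ and $C'$ have the same row space. This means
that
$$(\beta+\nu,\gamma)=\mu(\beta,\gamma)+\tau(\alpha,c)$$
for some $\mu\neq0$ and some $\tau$. By (\ref{move}) the systems are
linearly equivalent, a contradiction. We may therefore assume $a=1$.

\medskip

{\it Step 3.} Now (\ref{E2}) gives $x_1H_1'=H_1$, so $H_1=x_1$ and
$H_2=x_2$. The function $g=H_3-x_3$ satisfies
$\partial_2g(0)=\partial_3g(0)=0$ and, by Remark \ref{rdet},
$\frac{d}{dt}g(e^{tC}x)=g(e^{tC}x)+\nu e^tx_1$. Therefore
\begin{equation}\label{coh}
g(e^{tC}x)=e^t\big(g(x)+\nu tx_1\big),\qquad t\in\R,\ x\in\R^3 .
\end{equation}
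Suppose that $c\geq1$, and let $t\to-\infty$, so that $e^{tC}x\to0$.
Differentiating (\ref{coh}) in $x_3$ gives
$\partial_3g(x)=(\partial_3g)(e^{tC}x)\to0$. Differentiating in $x_2$
then gives $\partial_2g(x)=e^{(c-1)t}(\partial_2g)(e^{tC}x)\to0$. So
$g$ depends only on $x_1$, and it is $C^1$ by Step 1. Differentiating
(\ref{coh}) at $x_1=0$ yields $\nu=0$, which is false. Hence $c<1$.

\medskip

{\it Step 4.} As $c\neq1$, we can use (\ref{move}) to make $\gamma=0$
in both matrices. Then exactly one of their $(3,1)$ entries vanishes,
for otherwise a choice of $\mu$ would make the matrices equal. This
gives the form (\ref{pair}). It remains to show that $c>0$.

Take the first matrix of (\ref{pair}) as $C$ and repeat Steps 1 and 3.
Proposition \ref{p41} changes only the second system, so we obtain
(\ref{coh}) for this $C$, with some $\nu\neq0$. The vector
$w=e_1+\frac{\alpha}{1-c}e_2$ satisfies $Cw=w$, and $Ce_2=ce_2$. With
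$x=w+e^{-ct}e_2$, equation (\ref{coh}) reads
$$g(e_2+e^tw)=e^t\big(g(w+e^{-ct}e_2)+\nu t\big).$$
If $c\leq0$, the right side is $e^t(\nu t+O(1))$ as $t\to-\infty$. This
is impossible, because $g$ is $C^1$ near $e_2$. \endpf

\section{Proof of Proposition \ref{p41}}\label{spf}

By Remark \ref{rdet}, $F$ is a topological equivalence between the two
drifts. Theorem \ref{t21} thus allows us to assume that
$(A',B')=(A,B)$. Write $X=X_A$. The following lemma is the source of
the factor $2$.

\begin{lemma}\label{l61}
Let $(H,G)$ be a continuous solution of (\ref{E1}), with
$(A',B')=(A,B)$ in canonical form. If $p_i<2p_j$, then all entries of
the block of $DH$ from chain $i$ to chain $j$ belong to $\mathcal P$.
\end{lemma}

{\it Proof.} Put $q=p_j$, $f_a=H_{j,a}$ for $0\leq a<q$, and
$f_q=G_j(\cdot,0)$. These functions are continuous, and (\ref{E1}) with
$u=0$ gives $Xf_a=f_{a+1}$. By (\ref{comm}),
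\begin{equation}\label{rec}
\partial_{Ab}f_a=\partial_bf_{a+1}-X\partial_bf_a,\qquad
b\in\R^n,\quad0\leq a<q.
\end{equation}
Subtracting the case $u=0$ from (\ref{E1}), we get
\begin{equation}\label{JB}
\partial_{Bu}H=B\big(G(\cdot,u)-G(\cdot,0)\big).
\end{equation}
Hence, for $b\in V_1$, we have $\partial_bf_a=0$ if $a\leq q-2$, and
$\partial_bf_{q-1}$ is continuous.

\medskip

{\it Step 1.} By (\ref{rec}) and induction on $s$, we have
$\partial_bf_a=0$ whenever $b\in V_s$ and $a+s\leq q-1$. In particular,
$\partial_bf_0=0$ for $b\in V_{q-1}$.

\medskip

{\it Step 2.} Fix $b\in V_{q-1}$. We claim that $\partial_bf_a$ is
continuous for $0\leq a\leq q$. Iterating (\ref{comm}) gives
$$\partial_b^{l+1}X=X\partial_b^{l+1}+(l+1)\partial_{Ab}\partial_b^l .$$
Starting from Step 1, we obtain $\partial_b^{a+1}f_a=0$ by induction on
$a$. Every mollification of $f_a$ is therefore a polynomial of degree
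at most $a$ on each line parallel to $b$. By Lagrange interpolation,
such a smooth function $f$ satisfies
$$\partial_bf(x)=\sum_{l=0}^ac_l\,f(x+lb),$$
with constants $c_l$ depending only on $a$ and $l$. This identity
passes to the limit $f_a$, and the claim follows.

\medskip

{\it Step 3.} By Step 2, (\ref{rec}), Lemma \ref{l21} and induction on
$s$, we have $\partial_{A^sb}f_a\in\mathcal P$ whenever $b\in V_{q-1}$
and $a+s\leq q$. If $q\geq2$, the spaces $A^sV_{q-1}$ with
$0\leq s\leq q$ span $V_{2q-1}$. Hence
\begin{equation}\label{key}
\partial_wf_0\in\mathcal P\qquad\text{for all } w\in V_{2q-1}.
\end{equation}
If $q=1$, then (\ref{key}) follows directly from (\ref{JB}).

\medskip

{\it Step 4.} Since $p_i\leq2q-1$, chain $i$ spans an $A$-invariant
subspace of $V_{2q-1}$. For $w$ in this subspace, write (\ref{rec}) as
$\partial_wf_{a+1}=\partial_{Aw}f_a+X\partial_wf_a$. Then (\ref{key}),
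Lemma \ref{l21} and induction on $a$ give
$\partial_wf_a\in\mathcal P$ for all $a$. \endpf

{\it Proof of Proposition \ref{p41}.} Let $J=DH$, a matrix of
distributions. Differentiating (\ref{E2}) gives
\begin{equation}\label{JC}
C_k'J-JC_k=X_{C_k}J.
\end{equation}
Multiplying (\ref{E1}) by $\pi$ gives $X(\pi H)=\pi AH$, and
$\partial_b(\pi H)=0$ for $b\in V_1$. Therefore
\begin{equation}\label{JA}
\pi(AJ-JA)=X(\pi J),\qquad \pi JB=0,\qquad
\partial_b(\pi J)=0\quad(b\in V_1).
\end{equation}
Let $\Lambda$ be the space of linear functionals $\ell$ on
$\R^{n\times n}$ for which $\ell(J)\in\mathcal P$, and put
$$\mathcal M=\{Z:\ \ell(Z)=0\text{ for all }\ell\in\Lambda\}.$$
Lemma \ref{l61} shows that $\mathcal M\subset\mathcal N$. Since $JB$ is
continuous by (\ref{JB}), we have $ZB=0$ for all $Z\in\mathcal M$.

\medskip

{\it Step 1.} We find $P\in\mathcal E$ such that
\begin{equation}\label{P}
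\ell(J)[0]=\ell(P)\qquad\text{for all }\ell\in\Lambda .
\end{equation}
Suppose that $\ell\in\Lambda$ vanishes on $\mathcal E$. By the
definition of $\mathcal E$, there are linear functionals $\ell_1$,
$\ell_2$ with
$$\ell(Z)=\ell_1(\pi(AZ-ZA))+\ell_2(\pi ZB).$$
By (\ref{JA}), $\ell(J)=XS$, where $S=\ell_1(\pi J)$ satisfies
$\partial_bS=0$ for $b\in V_1$. Lemma \ref{l21}, 2) gives
$\ell(J)[0]=0$.

Thus, for $\ell\in\Lambda$, the number $\ell(J)[0]$ depends only on the
restriction $\ell|_{\mathcal E}$, and it does so linearly. Extend this
linear functional to the whole dual space of $\mathcal E$. The
extension is evaluation at some $P\in\mathcal E$, which proves
(\ref{P}).

\medskip

{\it Step 2.} We show that $P$ is nonsingular. By (\ref{JB}) and
(\ref{P}),
$$PBu=B\big(G(0,u)-G(0,0)\big).$$
As $G(0,\cdot)$ is onto $\R^m$, we get $PV_1=V_1$. So $\im P$ contains
$V_1$. Since $\im(AP-PA)\subset V_1$, it is also $A$-invariant.
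Controllability forces $\im P=\R^n$.

\medskip

{\it Step 3.} By the proof of Theorem \ref{t31}, $P^{-1}$ is the state
part of a linear equivalence that leaves the drift $(A,B)$ unchanged.
Compose $F$ with it. This replaces $C_k'$ by $P^{-1}C_k'P$ and $J$ by
$P^{-1}J$. Define $\Lambda$ and $\mathcal M$ from the new $J$.
Everything stated before Step 1 remains valid, and (\ref{P}) now holds
with $P=I$. This gives 3).

Finally, let $\ell\in\Lambda$ and put $\ell'(Z)=\ell(C_k'Z-ZC_k)$. By
(\ref{JC}) and Lemma \ref{l21}, 1), the distribution
$\ell'(J)=X_{C_k}\ell(J)$ belongs to $\mathcal P$ and has value $0$.
Hence $\ell'\in\Lambda$, so $\ell'$ vanishes on $\mathcal M$, and
(\ref{P}) gives $\ell'(I)=0$. As $\ell\in\Lambda$ was arbitrary, these
two facts complete the proofs of 2) and 1), respectively. \endpf

\section{Appendix A: Proof of Proposition \ref{p11}}

Put $\mathcal L_u=X_A+\partial_{Bu}+\frac12\sum_kX_{C_k}^2$. For smooth
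$f$, It\^o's formula along (\ref{s1}) reads
\begin{equation}\label{ito}
df(x)=\mathcal L_uf(x)\,dt+\sum_kX_{C_k}f(x)\,dW_k .
\end{equation}
The It\^o drift of (\ref{s2}) is $A''y+B'v$, where
$A''=A'+\frac12\sum_k(C_k')^2$. Steps 1 and 2 prove necessity, and
Step 3 proves sufficiency.

\medskip

{\it Step 1.} We show that $H$ is independent of $u$, adapting the
argument of \cite[Proposition 1.1]{Li}. Fix $x^0$, $u^0$ and $u^1$. Let
the control pass linearly from $u^0$ to $u^1$ during $[0,\epsilon]$ and
stay constant afterwards. Let $\sigma$ be the first time at which
$|x(t)-x^0|=1$. Up to time $\sigma$, the processes $x,u,y,v$ are bounded
uniformly in $\epsilon$. The It\^o isometry gives
$$
\mathbb{E}|x(\epsilon\wedge\sigma)-x^0|^2
+\mathbb{E}|y(\epsilon\wedge\sigma)-H(x^0,u^0)|^2=O(\epsilon).
$$
In particular $\mathbb{P}(\sigma\leq\epsilon)\to0$. So
$y(\epsilon)=H(x(\epsilon),u^1)$ tends in probability both to
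$H(x^0,u^0)$ and to $H(x^0,u^1)$, and these two values agree.

\medskip

{\it Step 2.} Fix a constant control $u$. The solution starting from
$x$ is $R_tx+b_t$, where $R_t$ is the nonsingular fundamental matrix
and $b_t$ is the solution starting from $0$. Fix
$\varphi\in C_c^\infty(\R^n)$. For a distribution $f$ and a nonsingular
matrix $R$, put
$$
\Psi_f(R,b)=\langle f(R\,\cdot+b),\varphi\rangle
=|\det R|^{-1}\langle f,\varphi(R^{-1}(\cdot-b))\rangle .
$$
This is a smooth function of $(R,b)$. Its derivative along a vector
field $(MR,Mb+c)$ is $\Psi_{(X_M+\partial_c)f}$. It\^o's formula for
the process $(R_t,b_t)$ therefore gives
$$d\Psi_H=\Psi_{\mathcal L_uH}\,dt+\sum_k\Psi_{X_{C_k}H}\,dW_k .$$

On the other hand, $H(R_tx+b_t)$ solves (\ref{s2}) for each $x$.
Multiply that equation by $\varphi(x)$ and integrate. The integrands
are jointly continuous in $(t,x)$, and they are bounded on the support
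of $\varphi$ once $(R_t,b_t)$ is stopped on leaving a ball. So the
stochastic Fubini theorem \cite[Chapter IV]{Pr} allows us to exchange
the integrals, and
$$d\Psi_H=\Psi_{A''H+B'G(\cdot,u)}\,dt+\sum_k\Psi_{C_k'H}\,dW_k .$$
The coefficients in these two representations are continuous in $t$, so
they agree at $t=0$. Since $\varphi$ is arbitrary,
\begin{equation}\label{gen}
X_{C_k}H=C_k'H,\qquad \mathcal L_uH=A''H+B'G(\cdot,u).
\end{equation}
The first identity implies $X_{C_k}^2H=(C_k')^2H$. Hence (\ref{gen}) is
equivalent to (\ref{E1}) and (\ref{E2}).

\medskip

{\it Step 3.} Conversely, assume (\ref{E1}) and (\ref{E2}). Then
$X_AH$, $X_{C_k}H$, $X_{C_k}^2H$ and $\partial_bH$ for $b\in\im B$ are
continuous. We use the commutator argument of Friedrichs \cite{Fr}. For
$\phi\in C_c^\infty(\R^n)$, put
$\phi^\epsilon=\epsilon^{-n}\phi(\cdot/\epsilon)$ and
$\phi_M=\operatorname{div}(\phi\,Mx)$. Integration by parts gives
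$$X_M(f*\phi^\epsilon)=(X_Mf)*\phi^\epsilon+f*(\phi_M)^\epsilon ,$$
and hence
$$
X_M^2(f*\phi^\epsilon)=(X_M^2f)*\phi^\epsilon
+2(X_Mf)*(\phi_M)^\epsilon+f*((\phi_M)_M)^\epsilon .
$$
The kernels $\phi_M$ and $(\phi_M)_M$ have integral zero. The
convolutions of their rescalings with a continuous function therefore
tend to $0$ locally uniformly.

Take $\int\phi=1$ and $H^\epsilon=H*\phi^\epsilon$. Then $H^\epsilon$,
$X_{C_k}H^\epsilon$ and $\mathcal L_uH^\epsilon$ converge to $H$,
$X_{C_k}H$ and $\mathcal L_uH$, locally uniformly in $(x,u)$. Apply
(\ref{ito}) to $H^\epsilon$. The paths of $(x,u)$ are continuous, so
the integrands converge almost surely, uniformly on bounded time
intervals, and the integrals converge in probability. Thus (\ref{ito})
holds for $f=H$. By (\ref{gen}), this says that $F(x(t),u(t))$
satisfies (\ref{s2}). \endpf

\begin{thebibliography}{99}

\bibitem{ACK} V. Ayala, F. Colonius and W. Kliemann, On topological
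equivalence of linear flows with applications to bilinear control
systems, {\it J. Dyn. Control Syst.} 13 (2007), 337--362.

\bibitem{BP} L. Baratchart and J.-B. Pomet, On local linearization of
control systems, {\it J. Dyn. Control Syst.} 15 (2009), 471--536.

\bibitem{Br} P. Brunovsk\'y, A classification of linear controllable
systems, {\it Kybernetika} 6 (1970), 173--188.

\bibitem{Fr} K. O. Friedrichs, The identity of weak and strong
extensions of differential operators, {\it Trans. Amer. Math. Soc.} 55
(1944), 132--151.

\bibitem{Ku} N. H. Kuiper, The topology of the solutions of a linear
differential equation on $\R^n$, in {\it Manifolds--Tokyo 1973}, Univ.
Tokyo Press, 1975, 195--203.

\bibitem{Li} J. Li, Classifications of linear controlled systems,
arXiv:0805.0631.

\bibitem{LZ1} J. Li and Z. Zhang, Topological classification of linear
control systems---an elementary analytic approach, {\it J. Math. Anal.
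Appl.} 402 (2013), 84--102.

\bibitem{LZ2} J. Li and Z. Zhang, Topological equivalence canonical
forms for linear multivariable systems without control,
arXiv:2206.10841.

\bibitem{Lo} S. \L ojasiewicz, Sur la valeur et la limite d'une
distribution en un point, {\it Studia Math.} 16 (1957), 1--36.

\bibitem{Pr} P. E. Protter, {\it Stochastic Integration and
Differential Equations}, 2nd ed., Springer, 2004.

\bibitem{Sl} L. Sl\'ade\v{c}ek, Exact feedback linearization of
stochastic control systems, arXiv:math/0211382.

\bibitem{SWHK} Y. Song, Y. Wang, J. Holloway and M. Krstic,
Time-varying feedback for regulation of normal-form nonlinear systems
in prescribed finite time, {\it Automatica} 83 (2017), 243--251.

\bibitem{Wi} J. C. Willems, Topological classification and structural
stability of linear systems, {\it J. Differential Equations} 35 (1980),
306--318.

\end{thebibliography}

\end{document}
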